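# Distributed Quantum Learning beyond Linear Speedup: Sharp Convergence Analysis and Entangled Aggregation Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed quantum learning (DQL) trains one variational circuit on many small processors, and measurement noise limits its accuracy. The convergence bound of Pokharel, Shaon, Morris and Nguyen has a shot-noise term that decays with neither the number of rounds $K$ nor the number of participating devices $M$. Sharper federated analyses remove such floors, but their noise variance falls only as $1/M$. This paper determines the leading shot-noise term for $P$ parameters, $b$ shots per device per round, arbitrary non-IID data, and a Polyak–Łojasiewicz (PL) condition. (i) With classical links, we attain an expected squared gradient norm of $(1+o(1))P^2/(KMb)$ and prove that no smaller constant holds for all PL objectives. We also find the optimal constant and participation rule for unequal fidelities. (ii) If the participants share a GHZ state and run their circuits once forward and once backward in each shot, the error becomes $(1+o(1))P^2/(KM^2b)$. This speedup is quadratic in $M$, and its constant is optimal within a factor $(1+M^{-1/2})^2$. Both results are cases of one law covering every entangled cluster size and every number of circuit passes. (iii) Without the PL condition, the entangled protocol has leading error $O(P^{5/3}(KM^2b)^{-2/3})$.

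## I. Introduction

Distributed quantum learning allows quantum processors with separate datasets to train a common variational circuit. Gradients must be inferred from finitely many measurements, and only some devices take part in each round. The central question of its convergence theory is how the error depends on rounds, shots, and participation.

Pokharel *et al.* [1, Theorem 1] study this question under smoothness, the PL condition, bounded variance, and bounded gradient diversity. With $T$ local steps of size $\eta$ and $H$ shots per circuit setting, their bound on the average squared gradient norm has the form

$$
\frac{2(f(w_0)-f^*)}{\eta KT}+O(\eta)+\frac1U\sum_{u=1}^U\frac{\nu N_zP\operatorname{Tr}(Z^2)}{2H}. \tag{1}
$$

Here $U$ is the number of devices, $N_z$ counts the eigenvalues of the observable $Z$, and $\nu$ is a noise parameter. The $O(\eta)$ term collects sampling, drift, and participation errors. Neither longer training nor wider participation reduces the last term.

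### A. Motivation: Aggregation before Measurement

Averaging $M$ independently measured updates divides their variance by $M$. This is the linear speedup of federated learning. Quantum processors can also share entanglement [2], so their contributions can be combined before measurement. In a sensor network, this reduces the variance of an average phase by $M^2$.

A DQL device, however, provides an expectation value in an unknown state rather than a phase. That value differs between devices, and a near-term device cannot run a long circuit to convert it into a phase. We show that two circuit passes suffice.

### B. Related Work

*1) DQL and shot noise:* Convergence under full participation is analyzed in [3], and hardware bias is treated in [4]. The calibrated scheme of [5] weights clients by precision, and the client precisions add in its statistical term. For one processor, [6] proves measurement lower bounds for variational optimization, [7] studies finite-shot gradient estimators, and [8] applies recursive variance reduction. *These results do not give a speedup beyond linear in the number of devices.*

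*2) Federated and stochastic optimization:* Control variates and momentum give linear speedup with heterogeneous clients [9], [10]; see [11] for a recent analysis of partial participation. Under the PL condition, standard stochastic gradient bounds decay inversely with the sample count, with a prefactor depending on the condition number [12]. Near a nondegenerate minimizer, averaging attains the asymptotic covariance determined by a given gradient oracle [13]. We borrow Hessian-based gradient tracking from [14]. Our participation rule is a capped Neyman allocation, related to the sampling rule of [15]. *This literature takes the gradient oracle as given, whereas our bounds also optimize over the measurements.*

*3) Entangled estimation:* GHZ states measure sums of phases with Heisenberg scaling [16], and a pilot stage extends this to smooth functions of the phases [17]. Amplitude estimation [18] accelerates stochastic optimization [19], but needs depth growing with the precision. Parallel versions appear in [20], [21]. The closest result to ours is that of Oshio, Wada and Yamamoto [22], who estimate one amplitude with near-Heisenberg scaling using a GHZ state and logarithmic depth. Our circuit uses ideas from these works and the uncomputation step of echo verification [23]. *We are not aware of an earlier exactly unbiased, two-pass estimator with Heisenberg variance for a sum of different circuit outputs, or of a sharp DQL convergence law based on one.*

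### C. Key Contributions

- We replace the floor in (1) by a term decaying as $1/K$. Its leading constant is independent of the PL constant, the data heterogeneity, and the number of qubits. With entanglement it decays as $1/M^2$ (Theorem 1).
- We prove a converse for adaptive protocols. It identifies the optimal constant for the hardware of [1], also with unequal fidelities. For all other configurations in our model, the constants match within a factor of at most four, which tends to one as the cluster size or depth grows (Theorem 2).
- We design the entangled estimator behind these results (Section III) and show that its gain persists without the PL condition (Theorem 3).

## II. System Model

### A. Baseline DQL Framework

Each of $U$ devices stores $S$ examples. Example $s$ of device $u$ determines a circuit

$$
W_{u,s}(w)=F_Pe^{-iw_PQ_P/2}F_{P-1}\cdots F_1e^{-iw_1Q_1/2}F_0,
$$

where the $Q_p$ are Pauli strings. The fixed gates $F_p$ include the data encoding and may depend arbitrarily on $(u,s)$. The learner accesses these circuits only by running them.

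The observable $Z$ is traceless and satisfies $Z^2=I$. Any observable $O$ with $\|O\|\le1$ reduces to this case by adding a qubit in $|0\rangle$ and taking $Z=O\otimes\sigma_z+\sqrt{I-O^2}\otimes\sigma_x$. As in the analysis of [1], the loss is an expectation value:

$$
z_{u,s}(w)=\langle0|W_{u,s}(w)^\dagger ZW_{u,s}(w)|0\rangle,
\qquad
f(w)=\frac1{US}\sum_{u,s}z_{u,s}(w).
$$

The devices form $A=U/G$ *clusters* of size $G$, where $G$ also divides $M\le U$. Entanglement is available only within a cluster. In each of $K$ rounds, the server activates at most $M/G$ clusters, and each performs at most $b$ shots. The total budget, counting each device separately, is

$$N=KMb.$$

A *shot* of cluster $a$ has three parts.

1. Each member chooses an example and a parameter vector, and prepares $W|0\rangle$.
2. Each member may continue with $W^\dagger,W,W^\dagger,\ldots$, up to $d_a$ passes in total. Its *flag* is the observable $Z$ after a forward pass and $R_0=2|0\rangle\langle0|-I$ after a backward pass. Before and after each pass, the cluster may apply arbitrary joint unitaries to finitely many ancilla qubits, controlled by the flags.
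3. The flags and ancillas are measured, and only classical information is kept.

An *ordinary shot* is one forward pass followed by a measurement of $Z$.

There are two kinds of cluster. A *single-pass cluster* has $d_a=1$ and a known visibility $V_a\in(0,1]$. Its outputs are depolarized independently, so an ordinary shot has mean $V_az$. An *echo cluster* has $d_a\ge2$ noiseless passes.

The hardware analyzed in [1] corresponds to $G=d_a=V_a=1$. Its $T$ parameter-shift steps use at least $b=2PTH$ shots per round.

### B. Fidelity-Aware Client Participation

Assign two gains to each cluster:

$$
(\Gamma_a,\Gamma_a^+)=
\begin{cases}
(V_a^2,\;V_a^2),&d_a=1,\\[2pt]
\big((d_a-1)^2G,\;(1+(d_a-1)\sqrt G)^2\big),&d_a\ge2.
\end{cases}
$$

Our protocol attains $\Gamma_a$, and $\Gamma_a^+$ limits every protocol. Define

$$
\Phi(\Gamma)=\min\left\{\frac1{A^2}\sum_{a=1}^A\frac1{\Gamma_a\pi_a}\;:\;\sum_a\pi_a=1,\quad 0<\pi_a\le\frac GM\right\}. \tag{2}
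$$

Here $\pi_a$ is the share of the budget given to cluster $a$. The cap holds because a cluster is activated at most once per round. The optimality conditions give

$$\pi_a=\min\{G/M,\ \lambda/\sqrt{\Gamma_a}\},$$

where $\lambda$ normalizes the sum. We use this allocation and abbreviate $\Phi=\Phi(\Gamma)$. If all gains equal $\Gamma$, then $\Phi=1/\Gamma$.

To estimate $f(w)$ with budget $B$, cluster $a$ spends $n_a=\lceil\pi_aB/(SG)\rceil$ shots on each index $s$. It estimates $G^{-1}\sum_{u\in a}z_{u,s}(w)$ by Algorithm 2 of Section III. The average of these $AS$ estimates is denoted $\hat f_B(w)$. Using independent evaluations, define the gradient and Hessian estimates

$$
[\hat g_B(w)]_p=\frac12\sum_{\sigma=\pm1}\sigma\hat f_B\!\left(w+\tfrac\pi2\sigma e_p\right),
$$

$$
[\hat D_B(w)]_{pq}=\frac14\sum_{\sigma,\sigma'=\pm1}\sigma\sigma'\hat f_B\!\left(w+\tfrac\pi2(\sigma e_p+\sigma'e_q)\right).
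$$

Algorithm 1 approaches a minimizer cheaply and spends almost all remaining shots on one correction, as in one-step statistical estimation. The constant $\mu$ is defined in Assumption 2.

> **Algorithm 1: DQL with Fidelity-Aware Allocation**
>
> 1. Set $k_1=\lceil(P/\mu)\log N\rceil$, $\ell=2\lceil12\log N\rceil+1$, $B_1=N^{3/4}$, and $\rho=N^{-1/3}$.
> 2. For $k=0,\ldots,k_1-1$, let $\tilde g_k$ be the coordinatewise median of $\ell$ independent copies of $\hat g_{B_1}(w_k)$. Set $w_{k+1}=w_k-\tilde g_k/P$.
> 3. At $w=w_{k_1}$, compute $\hat D=\hat D_{B_1}(w)$ and $\hat g=\hat g_{B_2}(w)$, with $B_2$ given by (3).
> 4. Output $\hat w=w+\hat s$, where $\hat s$ minimizes $\|\hat g+\hat Ds\|$ over $\|s\|\le\rho$.

***Complexity Analysis:*** Choose $B_2$ so that

$$
(2P\ell k_1+4P^2)(B_1+SU)+2P(B_2+SU)+2Ub(k_1+2)=N. \tag{3}
$$

By Lemma 4 below, the $k_1+2$ batches of evaluations then fit into $K$ rounds. The last step is a convex least-squares problem in $P$ variables.

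### C. Convergence Analysis

Vector norms are Euclidean unless marked, $f^*=\min f$, and $d_{\max}=\max_ad_a$. Put

$$
n_*=\begin{cases}1,&d_{\max}=1,\\2^{22}G^2d_{\max}^{10},&d_{\max}\ge2,\end{cases}
\qquad
B_*=\frac{SGn_*}{\min_a\pi_a}\ge SU.
$$

These thresholds have not been optimized.

**Assumption 1 (Circuit Model).** *The objective and the hardware are as in Section II-A.*

**Assumption 2 (PL on a Sublevel Set).** *For some $0<\mu\le P$ and $\Delta>0$, we have $f(w_0)-f^*\le\Delta$ and*

$$\|\nabla f(w)\|^2\ge2\mu(f(w)-f^*)\quad\text{whenever }f(w)-f^*\le\Delta.$$

Assumption 2 weakens the global PL condition of [1]. The weakening is needed: a periodic objective attains its maximum at a stationary point, so the global condition forces it to be constant. Minimizers need not be isolated, and we assume no bound on gradient diversity.

### D. Lemmas

**Lemma 1 (Regularity).** *We have $\partial_pf(w)=\frac12[f(w+\frac\pi2e_p)-f(w-\frac\pi2e_p)]$, and every partial derivative of $f$, of any order, is bounded by one in absolute value. Hence $\|\nabla f\|\le\sqrt P$, the gradient is $P$-Lipschitz, and the Hessian is $P^{3/2}$-Lipschitz. Under Assumption 2, each $w$ with $f(w)-f^*\le\Delta$ is within distance $\sqrt{2(f(w)-f^*)/\mu}$ of a minimizer.*

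*Proof:* Appendix A.

**Lemma 2 (Echo Shot).** *Let $d\ge2$. For each $h\in[-1,1]$, the polynomial $c_h$ in (8) has degree at most $d$ and satisfies*

$$|c_h|\le1\text{ on }[-1,1],\qquad c_h(h)=1,\qquad c_h'(h)=i(d-1).$$

*An echo shot with guesses $h_u$, on circuits with outputs $z_u$, returns $Y\in\{\pm1\}$ with*

$$\mathbb EY=\operatorname{Im}\prod_{u=1}^Gc_{h_u}(z_u).$$

*Proof:* Appendix B.

**Lemma 3 (Cluster Estimate).** *With $n\ge n_*$ shots of cluster $a$, Algorithm 2 is unbiased for $G^{-1}\sum_uz_u$ and has variance at most*

$$\frac{1+2(n_*/n)^{1/3}}{\Gamma_aGn}.$$

*Proof:* Appendix C.

**Lemma 4 (Partial Participation).** *For $B\ge B_*$, the estimate $\hat f_B(w)$ is unbiased, with variance at most $(1+2(B_*/B)^{1/3})\Phi/B$. A batch of $J$ independent evaluations takes at most*

$$\frac{J(B+SU)}{Mb}+\frac{2U}M$$

*rounds.*

*Proof:* Appendix D.

**Lemma 5 (Information per Shot).** *Suppose that all circuit outputs of cluster $a$ depend smoothly on a vector $\theta$, with $|z|\le\bar z<1$ and $\|\nabla_\theta z\|\le1$. The Fisher information matrix of any shot of that cluster has trace at most $G\Gamma_a^+/(1-\bar z^2)$.*

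*Proof:* Appendix E.

***Theorem 1.*** *Under Assumptions 1 and 2, there is a constant $C_0$ such that, whenever $N\ge C_0$ and $K\ge C_0\log N$, Algorithm 1 uses at most $K$ rounds and satisfies*

$$
\boxed{\;\mathbb E\|\nabla f(\hat w)\|^2\le\frac{P^2\,\Phi(\Gamma)}{KMb}\left[1+C_0\left(N^{-1/6}+\frac{\log N}K\right)\right].\;} \tag{4}
$$

*The constant $C_0$ is polynomially bounded in $P,U,S,1/\mu,1/\Delta,d_{\max}$ and the inverse visibilities. It does not otherwise depend on the circuits, and it is independent of $K$ and $b$.*

*Proof:* Appendix F.

For the converse, let $\mathcal E_N$ be the infimum over protocols of the worst-case value of $\mathbb E\|\nabla f(\hat w)\|^2$. The worst case ranges over all instances satisfying Assumptions 1 and 2 with $w_0=0$. Protocols may be randomized and adaptive, with unlimited classical communication between shots.

***Theorem 2.*** *Fix $P,U,S,M$, the hardware, and $0<\Delta\le\mu<1/(4P)$.*

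*(a) We have*

$$
\liminf_{N\to\infty}N\mathcal E_N\ge(1-16P^2\mu^2)\,P^2\,\Phi(\Gamma^+). \tag{5}
$$

*If all clusters have the same hardware, this holds even when all devices have identical data.*

*(b) Suppose that all clusters are noiseless and have the same depth. Even if arbitrary joint operations on the circuit registers of a cluster are allowed after the first pass, $\liminf N\mathcal E_N\ge P/\Gamma^+$.*

*Proof:* Appendix G.

***Theorem 3.*** *Let only Assumption 1 hold, and suppose that*

$$R:=\left\lfloor\min\left\{\frac{KM}{12U},\frac N{40P^2B_*}\right\}\right\rfloor\ge P^3.$$

*There is a protocol using at most $K$ rounds such that, for a universal constant $c$,*

$$
\mathbb E\|\nabla f(\hat w)\|^2\le cP\left[\left(\frac{P\,\Phi(\Gamma)}{KMb}\right)^{2/3}+R^{-4/3}\right]. \tag{6}
$$

*Proof:* Appendix H.

**Remark 1.** For single-pass hardware, $\Gamma^+=\Gamma$. Letting $\mu\to0$ in (5) shows that $P^2\Phi(\Gamma)$ is exactly the smallest leading constant valid for all PL objectives. In general, $\Phi(\Gamma)\le4\Phi(\Gamma^+)$. For identical echo clusters, the ratio is $(1+1/((d-1)\sqrt G))^2$.

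**Remark 2.** The optimal rule activates noisier devices at least as often as cleaner ones, because their data still enter the objective. Permanently keeping only the $M<U$ best devices leaves a nonvanishing worst-case error, by (12) below. This conclusion concerns unrestricted heterogeneity, which the gradient-diversity assumption of [1] excludes.

## III. Design of Entangled Aggregation in DQL

### A. Framework Overview

Consider an echo cluster of depth $d$ whose members have outputs $z_1,\ldots,z_G$. Aggregation has three stages.

1. *Predict:* Each device obtains a rough guess $h_u$ from ordinary shots.
2. *Echo:* Each device adds a phase close to $(d-1)(z_u-h_u)$ to a shared GHZ state.
3. *Correct:* Further ordinary shots cancel the nonlinear part of the response in expectation.

One parity measurement senses all $G$ residuals together. To leading order, the variance of their estimated sum therefore does not grow with $G$.

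### B. The Echo Shot

Let $\mathsf T_j$ be the Chebyshev polynomials. For $y=\pm1$, define

$$
q_y(z)=\frac y4\big(\mathsf T_d(z)-\mathsf T_{d-2}(z)\big)-\frac i2\big(z+y\mathsf T_{d-1}(z)\big). \tag{7}
$$

For $|h|<1$, choose unit complex numbers $\omega_y(h)$ with $\omega_y(h)q_y(h)=|q_y(h)|$. At $h=\pm1$, take any limit point of the pair $(\omega_+,\omega_-)$. Set

$$c_h(z)=\sum_{y=\pm1}\omega_y(h)q_y(z). \tag{8}$$

Each device holds one *link qubit* of the state $(|0^G\rangle+|1^G\rangle)/\sqrt2$ and acts locally as follows.

1. Prepare $W|0\rangle$ and apply $e^{-i\pi\sigma_z\otimes Z/4}$ to the link qubit and the circuit register.
2. Apply $d-1$ further passes, alternating $R_0W^\dagger Z$ and $W$.
3. Measure the flag, obtaining $y$, and apply $\operatorname{diag}(\omega_y(h_u),1)$ to the link qubit.
4. Measure the link qubit, using $\sigma_y$ on the first device and $\sigma_x$ on the others.

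The outcome $Y$ is minus the product of the link measurements. For two passes, (8) reduces to

$$c_h(z)=1+i(z-h)-\frac{(z-h)^2}{1+ih}.$$

The linear coefficient is the same for every $h$. Devices with very different data thus contribute with equal weights.

### C. Exact Bias Removal

> **Algorithm 2: Cluster Aggregation with $n\ge n_*$ Shots**
>
> 1. If $d_a=1$, take $n$ ordinary shots and return the mean of all outcomes divided by $V_a$.
> 2. Otherwise, set $d=d_a$, $\xi=\frac12(n_*/n)^{1/3}$, $n_0=\lfloor\xi n/(d+1)\rfloor$, and $n_1=n-(d+1)n_0$.
> 3. Each device takes $d+1$ batches of $n_0$ ordinary shots. Call the batch means $h_u,\hat z_{u,1},\ldots,\hat z_{u,d}$, and put $\delta_{u,j}=\hat z_{u,j}-h_u$.
> 4. Each device computes
> $$\hat c_u=1+\sum_{j=1}^d\frac{c_{h_u}^{(j)}(h_u)}{j!}\,\delta_{u,1}\cdots\delta_{u,j}.$$
> 5. Take $n_1$ echo shots with guesses $h_u$, and let $\bar Y$ be their mean.
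> 6. Return $\hat\Sigma/G$, where
> $$\hat\Sigma=\sum_u\hat z_{u,1}+\frac{\bar Y-\operatorname{Im}\prod_u\hat c_u}{d-1}.$$

Known link dephasing is easy to include. If it multiplies the GHZ coherence by $\Lambda\in(0,1]$, replace $\bar Y$ by $\bar Y/\Lambda$. The estimate remains unbiased, and its variance bound grows by at most $\Lambda^{-2}$. Theorems 1 and 3 then hold with $\Gamma_a=\Lambda^2(d_a-1)^2G$.

## IV. Comparison of Results

The table lists leading shot-noise terms for identical noiseless hardware and $b=2PTH$. Lower bounds are shown in the limit $\mu\to0$.

| Setting | Upper bound | Lower bound |
|---|---|---|
| Theorem 1 of [1] | $\nu N_zP\operatorname{Tr}(Z^2)/(2H)$ | none given |
| One pass, classical links | $P/(2KTHM)$ | $P/(2KTHM)$ |
| Two passes, classical links | $P/(2KTHM)$ | $P/(8KTHM)$ |
| Two passes, $G=M$ | $P/(2KTHM^2)$ | $P/\big(2KTH(M+\sqrt M)^2\big)$ |

For $M\ge5$, the entangled protocol therefore has a smaller asymptotic worst-case error than every unentangled protocol of the same depth in our model. This comparison covers any use of local steps, momentum, control variates, or client selection. Without the PL condition, (6) has leading order $P(KTHM^2)^{-2/3}$ in the last setting. The exponent $2/3$ comes from the technique of [14], and the additional factor of $M$ comes from Lemma 3.

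The results have several limits. They concern the output of new algorithms rather than the local SGD iterates of [1], and they apply after a polynomial initial budget with large constants. The quadratic speedup requires entanglement and noiseless forward and inverse passes. The factor $P^2$ is proved optimal for access through the flags, while Theorem 2(b) gives only $P$ for unrestricted access. We do not prove that (6) is optimal, and we report no experiments.

## V. Conclusion

Under a sublevel PL condition, the optimal leading shot-noise error of DQL with classical links and single passes is $P^2/(KMb)$. Unequal fidelities multiply it by the explicit factor (2). A shared GHZ state and one backward pass reduce the error by a further factor of $M$, which is asymptotically optimal. The sharp law for noisy multi-pass circuits remains open.

## References

[1] A. Pokharel, S. Shaon, T. Morris, and D. C. Nguyen, "Distributed quantum learning over near-term devices: Convergence analysis and security design," arXiv:2606.20606, 2026.

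[2] D. Main *et al.*, "Distributed quantum computing across an optical network link," *Nature*, vol. 638, 2025.

[3] S. Shaon, C. G. Brinton, and D. C. Nguyen, "Communication-efficient quantum federated learning over large-scale wireless networks," arXiv:2603.01222, 2026.

[4] H. M. Ngo, Q. Nguyen, W. Xing, and M. T. Thai, "Q-ANCHOR: Federated quantum learning with ZNE-guided correction," arXiv:2605.30075, 2026.

[5] H. Emori, M. Uchihara, and Y. Tokunaga, "Quantum federated learning based on Bures–Uhlmann geometry for heterogeneous noisy clients," arXiv:2608.28379, 2026.

[6] A. Harrow and J. Napp, "Low-depth gradient measurements can improve convergence in variational hybrid quantum-classical algorithms," *Phys. Rev. Lett.*, vol. 126, 2021.

[7] B. Coyle, S. Raj, V. Umathe, E. A. Cherrat, and E. Kashefi, "Adaptive directional gradients for parameterised quantum circuits," arXiv:2606.09734, 2026.

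[8] L. M. Nguyen, S. Mukherjee, and D. T. Phan, "Breaking the shot-noise barrier: Cached recycled variance-reduced gradients for quantum optimization," arXiv:2609.38800, 2026.

[9] S. P. Karimireddy *et al.*, "SCAFFOLD: Stochastic controlled averaging for federated learning," *ICML*, 2020.

[10] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," *ICLR*, 2024.

[11] Z. Wang, K. Huang, K. H. Johansson, and S. Pu, "On federated averaging with partial participation under the ABC variance condition," arXiv:2611.14239, 2026.

[12] H. Karimi, J. Nutini, and M. Schmidt, "Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition," *ECML PKDD*, 2016.

[13] B. T. Polyak and A. B. Juditsky, "Acceleration of stochastic approximation by averaging," *SIAM J. Control Optim.*, vol. 30, 1992.

[14] Y. Arjevani *et al.*, "Second-order information in non-convex stochastic optimization: Power and limitations," *COLT*, 2020.

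[15] W. Chen, S. Horváth, and P. Richtárik, "Optimal client sampling for federated learning," *Trans. Mach. Learn. Res.*, 2022.

[16] Z. Eldredge *et al.*, "Optimal and secure measurement protocols for quantum sensor networks," *Phys. Rev. A*, vol. 97, 2018.

[17] K. Qian *et al.*, "Heisenberg-scaling measurement protocol for analytic functions with quantum sensor networks," *Phys. Rev. A*, vol. 100, 2019.

[18] G. Brassard, P. Høyer, M. Mosca, and A. Tapp, "Quantum amplitude amplification and estimation," *Contemp. Math.*, vol. 305, 2002.

[19] A. Sidford and C. Zhang, "Quantum speedups for stochastic optimization," *NeurIPS*, 2023.

[20] E. Knill, G. Ortiz, and R. D. Somma, "Optimal quantum measurements of expectation values of observables," *Phys. Rev. A*, vol. 75, 2007.

[21] M. C. Braun, T. Decker, N. Hegemann, and S. F. Kerstan, "Error resilient quantum amplitude estimation from parallel quantum phase estimation," arXiv preprint, 2022.

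[22] K. Oshio, K. Wada, and N. Yamamoto, "Near-Heisenberg-limited parallel amplitude estimation with logarithmic depth circuit," arXiv preprint, 2025.

[23] T. E. O'Brien *et al.*, "Error mitigation via verified phase estimation," *PRX Quantum*, vol. 2, 2021.

[24] M. Schuld *et al.*, "Evaluating analytic gradients on quantum hardware," *Phys. Rev. A*, vol. 99, 2019.

[25] V. Giovannetti, S. Lloyd, and L. Maccone, "Quantum metrology," *Phys. Rev. Lett.*, vol. 96, 2006.

[26] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

[27] A. Gilyén, S. Arunachalam, and N. Wiebe, "Optimizing quantum optimization algorithms via faster quantum gradient computation," *SODA*, 2019.

[28] J. J. Moré and D. C. Sorensen, "Computing a trust region step," *SIAM J. Sci. Stat. Comput.*, vol. 4, 1983.

## Appendix: Detailed Derivations

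### A. Proof of Lemma 1

As a function of $w_p$, each circuit output is a linear combination of $1$, $\cos w_p$, and $\sin w_p$. This gives the shift identity [24]. Iterating it expresses every partial derivative as a signed average of values of $f$, and $|f|\le1$. Thus

$$|\nabla^jf(w)[x_1,\ldots,x_j]|\le\prod_{l=1}^j\|x_l\|_1\le P^{j/2}\prod_{l=1}^j\|x_l\|,$$

which proves the norm and Lipschitz bounds.

The distance bound follows the argument of [12]. Gradient flow started at $w$ stays in the sublevel set. As long as $f>f^*$, it satisfies

$$\frac d{dt}\sqrt{f-f^*}=-\frac{\|\nabla f\|^2}{2\sqrt{f-f^*}}\le-\sqrt{\mu/2}\,\|\nabla f\|.$$

Its length is therefore at most $\sqrt{2(f(w)-f^*)/\mu}$, so it converges. The PL inequality makes $f-f^*$ decay exponentially along the flow, so the limit is a minimizer. ∎

### B. Proof of Lemma 2

We use the two-dimensional reduction from amplitude amplification [18]. Write $z=\cos\vartheta$ with $\vartheta\in[0,\pi]$. There are unit eigenvectors $|v_\pm\rangle$ of $Z$, with eigenvalues $\pm1$, such that

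$$W|0\rangle=\cos\tfrac\vartheta2|v_+\rangle+\sin\tfrac\vartheta2|v_-\rangle.$$

Put $|\perp\rangle=W^\dagger(-\sin\frac\vartheta2|v_+\rangle+\cos\frac\vartheta2|v_-\rangle)$. In the orthonormal bases $(|0\rangle,|\perp\rangle)$ and $(|v_+\rangle,|v_-\rangle)$, the circuit $W$ is the plane rotation by $\vartheta/2$. Both flags are $\operatorname{diag}(1,-1)$. Hence $R_0W^\dagger Z$ is also the rotation by $\vartheta/2$.

Let $\mathbf e(t)=(\cos t,\sin t)$. If the link qubit is $|0\rangle$, step 1 leaves the register in $[\mathbf e(\vartheta/2)-i\mathbf e(-\vartheta/2)]/\sqrt2$. After step 2, its state is

$$\alpha=(\alpha_+,\alpha_-)=\frac1{\sqrt2}\left[\mathbf e\!\left(\tfrac{d\vartheta}2\right)-i\mathbf e\!\left(\tfrac{(d-2)\vartheta}2\right)\right].$$

If the link qubit is $|1\rangle$, the state is $\bar\alpha$. The product-to-sum identities give $\alpha_y^2=q_y(z)$. Since $\|\alpha\|=1$, we obtain $|c_h(z)|\le1$ and $c_h(h)=1$.

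At $z=h\in(-1,1)$, we have $\omega_y\alpha_y=\bar\alpha_y$. Using $\mathbf e(s)\cdot\mathbf e'(t)=\sin(s-t)$,

$$
\frac{d}{d\vartheta}c_h(\cos\vartheta)
=2\sum_y\bar\alpha_y\frac{d\alpha_y}{d\vartheta}
=-i\left(\frac d2+\frac{d-2}2\right)\sin\vartheta.
$$

Dividing by $dz/d\vartheta=-\sin\vartheta$ gives $c_h'(h)=i(d-1)$. The identities extend to $h=\pm1$ by our limiting choice of $\omega$.

A flag outcome $y$, followed by its correction, multiplies the link operator $|0\rangle\langle1|$ by $\omega_y\alpha_y^2$. It multiplies both diagonal operators by $|\alpha_y|^2$. Summing over all flag outcomes, the link qubits end in the state

$$\tfrac12\left(|0^G\rangle\langle0^G|+|1^G\rangle\langle1^G|+C|0^G\rangle\langle1^G|+\bar C|1^G\rangle\langle0^G|\right),$$

where $C=\prod_uc_{h_u}(z_u)$. The expectation of $\sigma_y\otimes\sigma_x^{\otimes(G-1)}$ in this state is $-\operatorname{Im}C$, as required. ∎

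### C. Proof of Lemma 3

The single-pass estimate averages $Gn$ independent variables of variance at most $V_a^{-2}$, and has the required mean. Now let $d\ge2$.

*Unbiasedness.* Condition on $h=(h_u)_u$. The variables $\delta_{u,j}$ are then independent, with means $z_u-h_u$. Since $c_{h_u}$ equals its Taylor polynomial of degree $d$,

$$\mathbb E\Big[\prod_u\hat c_u\,\Big|\,h\Big]=\prod_uc_{h_u}(z_u).$$

Lemma 2 now gives $\mathbb E[\hat\Sigma\mid h]=\sum_uz_u$.

Define the remainder

$$\Xi=\prod_u\hat c_u-1-i(d-1)\sum_u\delta_{u,1}.$$

Then $\hat\Sigma=\sum_uh_u+(\bar Y-\operatorname{Im}\Xi)/(d-1)$. Given $h$, the variables $\bar Y$ and $\Xi$ are independent. The conditional mean of $\hat\Sigma$ is constant, so

$$\operatorname{Var}\hat\Sigma\le\frac{1/n_1+\mathbb E|\Xi|^2}{(d-1)^2}. \tag{9}$$

*One device.* All moments below are unconditional. Put $\varepsilon=d^2\sqrt{8/n_0}$. Our parameters satisfy

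$$n_0\ge\frac{\xi n}{4d}\ge\frac{n_*}{8d}\ge256Gd^4,$$

so $32G\varepsilon^2\le1$.

Each $\delta_{u,l}$ is an average of $n_0$ independent symmetric variables bounded by two. Comparison with Gaussian even moments gives

$$\mathbb E\delta_{u,l}^{2j}\le(2j-1)!!\,(4/n_0)^j\le j!\,(8/n_0)^j.$$

Markov's polynomial inequality states that $\sup|p'|\le d^2\sup|p|$ on $[-1,1]$ when $\deg p\le d$. Iterating it gives $|c_h^{(j)}|\le d^{2j}$. By Hölder's inequality, the $j$th term of $\hat c_u$ therefore has $L^2$ norm at most $\varepsilon^j$.

Write $\hat c_u=1+x_u$ and $x_u=i(d-1)\delta_{u,1}+r_u$. Since $\mathbb E\delta_{u,1}=0$ and $\varepsilon\le1/2$,

$$\|r_u\|_{L^2}\le2\varepsilon^2,\qquad|\mathbb Ex_u|\le2\varepsilon^2,\qquad\|x_u\|_{L^2}\le2\varepsilon.$$

*The product.* The $x_u$ are independent. For complex $t$ with $|t|\ge1$,

$$\mathbb E\Big|\prod_u(1+tx_u)\Big|^2\le(1+4\varepsilon^2|t|+4\varepsilon^2|t|^2)^G\le e^{8G\varepsilon^2|t|^2}.$$

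Apply Cauchy's formula on the circle of radius $t_0=(8G\varepsilon^2)^{-1/2}\ge2$. The coefficient of $t^j$ in the product has $L^2$ norm at most $\sqrt e\,t_0^{-j}$. The remainder $\Xi$ is the sum of these coefficients over $j\ge2$, plus $\sum_ur_u$. Hence

$$\|\Xi\|_{L^2}\le2\sqrt e\,t_0^{-2}+2G\varepsilon^2\le32G\varepsilon^2\le\frac{1024Gd^5}{\xi n}.$$

It follows that

$$\mathbb E|\Xi|^2\le\frac{n_*}{4\xi^2n^2}=\frac{(n_*/n)^{1/3}}n.$$

Also $n_1\ge(1-\xi)n$ and $\xi\le1/2$, so $1/n_1\le(1+(n_*/n)^{1/3})/n$. Substitute both bounds in (9) and divide by $G^2$. ∎

### D. Proof of Lemma 4

The $AS$ cluster estimates are independent and unbiased. We have $n_a\ge\pi_aB/(SG)$ and $n_*/n_a\le B_*/B\le1$. Lemma 3 gives

$$
\operatorname{Var}\hat f_B\le\frac{1+2(B_*/B)^{1/3}}{A^2S^2}\sum_{a,s}\frac{S}{\Gamma_a\pi_aB}
=\big(1+2(B_*/B)^{1/3}\big)\frac\Phi B.
$$

For $J$ evaluations, cluster $a$ must be active in

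$$r_a=\lceil JSn_a/b\rceil\le J(\pi_aB/G+S)/b+1$$

rounds. Let $r=\max\{\max_ar_a,\lceil(G/M)\sum_ar_a\rceil\}$.

Use the standard wrap-around schedule. Fill an array with $M/G$ rows and $r$ columns row by row, giving cluster $a$ a run of $r_a$ consecutive cells. No cluster appears twice in a column, so each column is a valid round. Each cluster performs its own shots in order during its assigned rounds. The stated bound on $r$ follows from $\sum_a\pi_a=1$, $\pi_a\le G/M$, and $U/M\ge1$. ∎

### E. Proof of Lemma 5

If $d_a=1$, all permitted operations after the pass commute with measurement of the flags. The outcome is therefore a randomized function of $G$ independent signs. Each sign has Fisher trace

$$\frac{V_a^2\|\nabla_\theta z\|^2}{1-V_a^2z^2}\le\frac{V_a^2}{1-\bar z^2},$$

which proves this case.

For $d=d_a\ge2$, we adapt the usual metrology bound [25] by treating the first pass separately. By Appendix B, the outcome distribution is unchanged if register $u$ is replaced by a qubit, its passes by $e^{\mp i\vartheta_u\sigma_y/2}$, and both flags by $\sigma_z$. Here $\vartheta_u=\arccos z_u$, so

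$$\|\nabla_\theta\vartheta_u\|\le\beta:=(1-\bar z^2)^{-1/2}.$$

All other operations are independent of $\theta$.

For the joint pure state $\Psi$, put $\mathcal D(\Psi)=(\sum_p\|\partial_{\theta_p}\Psi\|^2)^{1/2}$. After the first passes, the registers are in a product of real unit vectors. The derivative terms belonging to different registers are orthogonal, so $\mathcal D\le\beta\sqrt G/2$.

A fixed unitary preserves $\mathcal D$. By the product rule, each further pass increases it by at most $\beta/2$. At the end of the shot,

$$\mathcal D\le\tfrac\beta2\big(\sqrt G+(d-1)G\big)=\tfrac\beta2\sqrt{G\Gamma_a^+}.$$

An outcome with projector $\Pi_o$ has probability $p_o=\|\Pi_o\Psi\|^2$, and $|\partial p_o|^2\le4p_o\|\Pi_o\partial\Psi\|^2$. Summing over outcomes and coordinates bounds the Fisher trace by $4\mathcal D^2$. ∎

### F. Proof of Theorem 1

In this proof, $O(\cdot)$ hides factors polynomial in the quantities listed in the theorem. The numbers $\Phi$, $1/\Phi$, and $B_*$ are bounded by such factors, because

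$$\frac1{\Gamma_{\max}}\le\Phi\le\frac1{\Gamma_{\min}},\qquad\min_a\pi_a\ge\frac1A\sqrt{\Gamma_{\min}/\Gamma_{\max}}.$$

Equation (3) gives

$$2PB_2=N\left[1-O\!\left(N^{-1/4}\log^2N+\frac{\log N}K\right)\right]. \tag{10}$$

For sufficiently large $C_0$, the bracket is at least $1/2$ and $B_1,B_2\ge B_*$.

*Approaching a minimizer.* By Lemmas 1 and 4, each coordinate of $\hat g_{B_1}$ is unbiased, with variance at most $3\Phi/(2B_1)$. Its error exceeds $\sqrt{6\Phi/B_1}$ with probability at most $1/4$. By Hoeffding's inequality, the median has such an error with probability at most $e^{-\ell/8}\le N^{-3}$.

Thus, on an event $\Omega$ of probability at least $1-Pk_1N^{-3}$,

$$\|\tilde g_k-\nabla f(w_k)\|^2\le6P\Phi/B_1\quad\text{for all }k<k_1.$$

Smoothness gives

$$f(w_{k+1})\le f(w_k)-\frac{\|\nabla f(w_k)\|^2}{2P}+\frac{\|\tilde g_k-\nabla f(w_k)\|^2}{2P}.$$

On $\Omega$, if $w_k$ lies in the sublevel set, then

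$$f(w_{k+1})-f^*\le(1-\mu/P)(f(w_k)-f^*)+3\Phi/B_1.$$

For $N\ge C_0$, we have $3P\Phi/(\mu B_1)\le\Delta$. By induction, all iterates stay in the sublevel set. Since $f(w_0)-f^*\le2$,

$$f(w_{k_1})-f^*\le\frac2N+\frac{3P\Phi}{\mu N^{3/4}}\le\frac{\mu\rho^2}2,$$

again for sufficiently large $C_0$. By Lemma 1, a minimizer lies within distance $\rho$ of $w=w_{k_1}$.

*The final correction.* Condition on the first stage and assume $\Omega$. Put $g=\nabla f(w)$ and

$$\zeta=\rho\|\hat D-\nabla^2f(w)\|_F+\tfrac12P^{3/2}\rho^2.$$

Taylor's theorem gives $\|\nabla f(w+s)-g-\hat Ds\|\le\zeta$ for all $\|s\|\le\rho$.

Let $\Pi$ be Euclidean projection onto the compact convex set $\{-\hat Ds:\|s\|\le\rho\}$. Taking $w+s$ to be a minimizer shows that $\|g-\Pi g\|\le\zeta$. By construction, $-\hat D\hat s=\Pi\hat g$. Since $\Pi$ is nonexpansive,

$$\|\nabla f(\hat w)\|\le\|g-\Pi\hat g\|+\zeta\le\|\hat g-g\|+2\zeta.$$

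Lemma 4 yields

$$\mathbb E\zeta^2=O(N^{-4/3}),\qquad\mathbb E\|\hat g-g\|^2\le\big(1+2(B_*/B_2)^{1/3}\big)\frac{P\Phi}{2B_2}.$$

The triangle inequality in $L^2$, together with (10), gives (4) on $\Omega$. The complement contributes at most $P^2k_1N^{-3}$, which is absorbed in the remainder. ∎

### G. Proof of Theorem 2

We use the van Trees method [26]. The perturbations are periodic analogues of the localized linear functions used for gradient estimation in [27].

*The instances.* Define

$$\varphi_p(w)=\sin w_p\prod_{j\ne p}\cos w_j,\qquad z_\theta(w)=-4\mu\sum_p\cos w_p+\sum_p\theta_p\varphi_p(w),$$

where $\theta\in[-\tau,\tau]^P$. Choose $\tau>0$, independently of $N$, so small that

$$\bar z:=4P\mu+P\tau<1,\qquad P^2\tau\le\Delta.$$

To realize $z_\theta$, apply $e^{-iw_p\sigma_y/2}$ to qubit $p$, for $p=1,\ldots,P$. In the resulting state, the operator

$$O_\theta=-4\mu\sum_p\sigma_z^{(p)}+\sum_p\theta_p\sigma_x^{(p)}\prod_{j\ne p}\sigma_z^{(j)}$$

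has expectation $z_\theta(w)$, and $\|O_\theta\|\le\bar z$. Add a readout qubit and take the last fixed gate to be $\exp(-\frac i2\arccos(O_\theta)\otimes\sigma_y)$. With $Z=\sigma_z$ on that qubit, the circuit output is $z_\theta(w)$.

Expanding $\prod_p(\sin^2w_p+\cos^2w_p)=1$ shows that $\sum_p\varphi_p^2\le1$. Hence Lemma 5 applies.

Give every example in cluster $a$ the parameter $\theta^a$. Then $f=z_{\bar\theta}$, where $\bar\theta=A^{-1}\sum_a\theta^a$.

We next check Assumption 2. On the cube $[-\pi/3,\pi/3]^P$,

$$\nabla^2f\succeq(2\mu-P^2\tau)I\succeq\mu I.$$

Outside its $2\pi$-periodic translates, $f-f(0)>2\mu-P\tau\ge\Delta$. These cubes therefore contain the sublevel set, and each contains a global minimizer. Strong convexity on them gives the PL inequality. Finally, $f(0)-f^*\le P\tau\le\Delta$.

*From stationarity to estimation.* Write

$$\nabla f(w)=4\mu\sin w+\mathsf J(w)\bar\theta,\qquad\mathsf J_{jp}=\partial_j\varphi_p,$$

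with the sine taken coordinatewise. We have $\|\mathsf J\|\le P$, and $\mathsf J=\pm I$ whenever $\sin w=0$. Fix $\kappa\in(0,1)$. By continuity and periodicity, there is $r>0$ such that the smallest singular value of $\mathsf J(w)$ is at least $1-\kappa$ whenever $\|\sin w\|\le r$.

Given a protocol's output $\hat w$, define

$$\hat\theta=\begin{cases}-4\mu\,\mathsf J(\hat w)^{-1}\sin\hat w,&\|\sin\hat w\|\le r,\\0,&\text{otherwise}.\end{cases}$$

Decrease $\tau$ until $(P+1)\sqrt P\,\tau\le4\mu r$. In the first case, $\nabla f(\hat w)=\mathsf J(\hat w)(\bar\theta-\hat\theta)$. In the second, $\|\nabla f(\hat w)\|\ge4\mu r-P\|\bar\theta\|\ge\|\bar\theta\|$. In both cases,

$$\|\nabla f(\hat w)\|\ge(1-\kappa)\|\hat\theta-\bar\theta\|. \tag{11}$$

*The information bound.* Draw all coordinates $\theta_p^a$ independently with density $\tau^{-1}\cos^2(\pi t/(2\tau))$ on $[-\tau,\tau]$. This density vanishes at the endpoints and has Fisher information $I_0=\pi^2/\tau^2$. Given the protocol's random seed, there are finitely many transcripts, and their probabilities are smooth in the parameters.

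Let $L_{a,p}$ be the derivative, with respect to $\theta_p^a$, of the logarithm of the joint density of parameters and transcript. Integration by parts gives

$$\mathbb E[(\hat\theta_p-\bar\theta_p)L_{a,p}]=1/A.$$

The variable $L_{a,p}$ is a prior score plus the conditional scores of the shots of cluster $a$. The prior scores are independent and centered. Given the parameters, the shot scores are martingale differences, and each shot belongs to one cluster. For fixed $p$, the $L_{a,p}$ are therefore orthogonal, and

$$\mathbb EL_{a,p}^2=I_0+I_{a,p},$$

where $I_{a,p}$ is the expected sum of the conditional Fisher informations. Bessel's inequality yields

$$\mathbb E(\hat\theta_p-\bar\theta_p)^2\ge\frac1{A^2}\sum_a\frac1{I_0+I_{a,p}}.$$

Let $N_a$ be $G$ times the expected number of shots of cluster $a$. Lemma 5 gives $\sum_pI_{a,p}\le\Gamma_a^+N_a/(1-\bar z^2)$. Sum the last display over $p$, apply Cauchy–Schwarz, and use (11):

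$$
\mathbb E\|\nabla f(\hat w)\|^2\ge\frac{(1-\kappa)^2P^2}{A^2}\sum_a\frac1{PI_0+\Gamma_a^+N_a/(1-\bar z^2)}. \tag{12}
$$

Every protocol satisfies $\sum_aN_a\le N$ and $N_a\le KGb=NG/M$. Along any sequence of protocols with $N\to\infty$, we may pass to a subsequence on which all ratios $N_a/N$ converge. By (2) and (12),

$$\liminf N\mathcal E_N\ge(1-\kappa)^2(1-\bar z^2)P^2\Phi(\Gamma^+).$$

Letting $\tau\to0$ and then $\kappa\to0$ proves (5).

If the hardware is identical, give all clusters one common $\theta$. The same argument bounds $\mathbb E\|\hat\theta-\theta\|^2$ below by $P^2/(PI_0+\Gamma^+N/(1-\bar z^2))$. This proves the claim about identical data.

*Part (b).* Give every example the one-qubit circuit

$$W(w)=e^{-i(\pi+\theta+\sum_pw_p)\sigma_y/2},\qquad Z=\sigma_z,$$

with one scalar $\theta\in[-\tau,\tau]$. Then $f=-\cos(\theta+\sum_pw_p)$ and $\|\nabla f\|^2=P(1-f^2)$. On $\{f\le0\}$, this is at least $P(f-f^*)$. Assumption 2 therefore holds for small $\tau$.

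Reduce $-\sum_p\hat w_p$ modulo $\pi$ to $[-\pi/2,\pi/2)$, and let $\hat\theta$ be its projection onto $[-\tau,\tau]$. For $\tau\le\pi/6$,

$$\|\nabla f(\hat w)\|\ge\sqrt P\sin|\hat\theta-\theta|\ge\sqrt P\,\frac{\sin2\tau}{2\tau}\,|\hat\theta-\theta|.$$

The registers are now qubits to begin with. The bound on $\mathcal D$ in Appendix E thus holds with $\beta=1$, for every $d\ge1$ and arbitrary intermediate operations, after purifying those operations. Each shot has Fisher information at most $G\Gamma^+$. The preceding argument gives

$$\mathbb E(\hat\theta-\theta)^2\ge\frac1{I_0+\Gamma^+N}.$$

Let $N\to\infty$ and then $\tau\to0$. ∎

### H. Proof of Theorem 3

Here $O(\cdot)$ hides only universal constants. Put

$$\gamma=R^{-4/3}+(P\Phi/N)^{2/3}.$$

If $\gamma>1/4$, any output satisfies (6), since $\|\nabla f\|^2\le P$. Otherwise, set

$$m=\lceil R\sqrt\gamma\rceil,\qquad n_E=\lfloor R/m\rfloor,\qquad\eta=\frac1{m\sqrt P},\qquad B=\frac N{40P^2R}.$$

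Then $P\le R^{1/3}\le m\le R$, $n_E\ge1/(4\sqrt\gamma)$, and $B\ge B_*$.

*The protocol.* Run $n_E$ consecutive epochs of $m$ steps. At the start of each epoch, set $v_t=\hat g_{PmB}(w_t)$. At each step, let $D_t$ be the symmetric part of a fresh estimate $\hat D_B(w_t)$, and take

$$s_t\in\arg\min_{\|s\|\le\eta}\left\{\langle v_t,s\rangle+\tfrac12s^\top D_ts\right\},\qquad w_{t+1}=w_t+s_t.$$

Within an epoch, follow the tracking idea of [14] and use another fresh estimate to update

$$v_{t+1}=v_t+\hat D_B(w_t+s_t/2)\,s_t.$$

Record $r_t=\|v_t+D_ts_t\|$. Output $w_{t+1}$, where $t$ is uniform among the $\lceil mn_E/2\rceil$ steps with the smallest $r_t$.

An epoch uses at most $3m$ batches. Since $SU\le B$, Lemma 4 bounds the total number of rounds by

$$\frac{20P^2RB}{Mb}+\frac{6UR}M\le K.$$

*Estimation errors.* The initial gradient estimate of an epoch has mean squared error at most $3\Phi/(2mB)$. Each update adds conditionally centered noise with second moment at most

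$$P\eta^2\frac{3\Phi}{4B}=\frac{3\Phi}{4m^2B}.$$

By Lemma 1, the midpoint rule adds a further error of norm at most $\sqrt P\|s_t\|_1^3/24\le\sqrt P/(24m^3)$. Summing within an epoch,

$$\mathbb E\|v_t-\nabla f(w_t)\|^2=O\!\left(\frac\Phi{mB}+\frac P{m^4}\right).$$

Also, since $m\ge P$,

$$\eta^2\,\mathbb E\|D_t-\nabla^2f(w_t)\|_F^2\le\frac{P\Phi}{m^2B}\le\frac\Phi{mB}.$$

Define

$$\zeta_t=\|v_t-\nabla f(w_t)\|+\eta\|D_t-\nabla^2f(w_t)\|_F+P^{3/2}\eta^2.$$

Our parameters give $\Phi/(mB)\le40P\gamma$ and $m^{-4}\le\gamma$. Hence $\mathbb E\zeta_t^2=O(P\gamma)$ for every $t$.

*Descent.* The trust-region optimality conditions [28] provide $\lambda_t\ge0$ such that

$$v_t+D_ts_t=-\lambda_ts_t,\qquad D_t+\lambda_tI\succeq0,\qquad\lambda_t(\eta-\|s_t\|)=0.$$

Thus $r_t=\lambda_t\eta$, and the minimized quadratic has value at most $-\eta r_t/2$. Taylor's theorem gives

$$f(w_{t+1})\le f(w_t)-\tfrac12\eta r_t+\eta\zeta_t,\qquad\|\nabla f(w_{t+1})\|\le r_t+\zeta_t.$$

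Let bars denote averages over all steps. Summing the first inequality and using $|f|\le1$,

$$\bar r\le\frac{4\sqrt P}{n_E}+2\bar\zeta,$$

so $\mathbb E\bar r^2=O(P\gamma)$.

Every step eligible for output has $r_t\le2\bar r$, and the mean of $\zeta_t^2$ over these steps is at most $2\overline{\zeta^2}$. Therefore

$$\mathbb E\|\nabla f(\hat w)\|^2\le8\,\mathbb E\bar r^2+4\,\mathbb E\overline{\zeta^2}=O(P\gamma),$$

which is (6). ∎
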